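\documentclass{article}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{The Optimal Sample Complexity of Merging\\ Biased and Unbiased Gradient Estimations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Policy gradient} (PG) algorithms often merge an unbiased but noisy gradient estimation with cheap biased estimations computed from replay buffers and critics. We determine, up to logarithmic factors, how many unbiased samples the best possible merging method needs. Suppose that the true gradient is close to an affine combination of $k+1$ biased estimations, whose unknown weights drift with the policy parameters at rate $\lambda$. For an $L$-smooth objective with initial gap $\Delta$, noise variance $\sigma^2$ and $k$ above an absolute constant, the cost of finding an $\eps$-stationary point is
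$$
\tilde\Theta\left(\frac{\sigma^2}{\eps^2}\,\min\left\{k+\frac{\sqrt{k}\,\lambda\Delta}{\eps^2},\ \frac{L\Delta}{\eps^2}\right\}\right).
$$
The second entry of the minimum is attained by ignoring the biased estimations. The first is attained by \emph{filtered merging}, which tracks the weights with a Kalman filter. The lower bound covers all randomized algorithms that evaluate the biased estimations polynomially many times. It holds even with Gaussian noise and an exact affine combination. Its proof embeds a binary tree in a smooth landscape that has no spurious stationary points and exposes only a bounded number of unknown coefficients at each point.
\end{abstract}

\section{Introduction}

A \emph{policy gradient} (PG) algorithm has two kinds of information about the direction in which to move. Fresh interaction with the environment gives unbiased gradient estimations, which are noisy and expensive. Replay buffers and learned critics give estimations that can be recomputed at any policy without new samples, but these are biased. Several algorithms merge the two kinds. Interpolated Policy Gradient (IPG) mixes an on-policy estimation with a critic-based one \cite{gu2017}. Chen \cite{chen2019} mixes the conventional \emph{deterministic PG} (DPG) with an \emph{elite DPG} computed from the best trajectories, either by interpolation or in two steps.

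In both works the merging weight is a fixed hyper-parameter, and the theory describes the bias that it causes. For instance, in the noisy quadratic model of \cite{chen2019}, interpolation lowers the variance of the trained parameters and shifts their mean away from the optimum in proportion to the weight. Such results compare particular rules. They do not tell us whether merging lowers the number of samples needed to reach a given accuracy, or how much a better rule could gain. Moreover, the best weights are unknown and change as the policy is trained.

This paper considers two questions: (Q1) how should unknown and drifting merging weights be learned; and (Q2) what is the smallest number of unbiased samples with which any method can succeed? We study both for general smooth nonconcave objectives and $k+1$ biased estimations. None of the estimations needs to be accurate on its own.

For Q1, we analyze \emph{filtered merging}. The policy follows a combination of the biased estimations only, and unbiased samples are spent on correcting the weights. If the best weights are constant, it needs $\tilde O(k\sigma^2/\eps^2)$ samples, whereas order $L\Delta\sigma^2/\eps^4$ is necessary without biased estimations \cite{arjevani2023}. A drift at rate $\lambda$ adds $O(\sqrt k\lambda\Delta\sigma^2/\eps^4)$ samples. Thus learning $k$ weights costs a factor $k$, while tracking them costs only a factor $\sqrt k$.

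For Q2, we prove that both terms are necessary up to logarithmic factors, until their sum reaches the cost of plain stochastic gradient ascent. This is the main result of the paper. It identifies when merging helps in the worst case: up to logarithms, exactly when $k\ll L\Delta/\eps^2$ and $\sqrt k\,\lambda\ll L$.

\section{Related Work}

The closest work is that of Chayti and Karimireddy \cite{chayti2024}. They assume an auxiliary objective whose Hessian is within $\delta$ of the true one, and obtain a sample complexity with leading term $\delta\Delta\sigma^2/\eps^4$. Related uses of a proxy appear in \cite{woodworth2023,chayti2026}. In our setting, each given estimation may have $\delta$ of order $L$ even when $k=1$ and $\lambda=0$. That guarantee is then of order $\eps^{-4}$, while ours is of order $\eps^{-2}$ up to a logarithm. Optimization with biased derivatives alone is studied in \cite{ajalloeian2020,shyam2026}. Learning the weights of auxiliary gradients has been explored empirically \cite{lin2019}, and our problem can be seen as an optimization counterpart of statistical aggregation \cite{tsybakov2003}. We know of no earlier minimax rate for it.

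The ingredients of our algorithm are classical. Its matrix recursion is that of the Kalman filter. Vaits, Moroshko and Crammer \cite{vaits2013} analyzed this recursion for regression with a drifting target, and our potential argument is of the same kind. Further results on drifting regression appear in \cite{raj2020,jacobsen2024}, and Kalman filtering of the gradient itself appears in \cite{vuckovic2018}. We treat normalized steps as in \cite{cutkosky2020}. What we add for the upper bound is an estimate with the sharp dependence on $k$ for vector-valued observations, together with a sampling rule that makes the number of unbiased samples independent of $L$.

The standard lower bound for nonconvex stochastic optimization hides each new ascent direction in a high-dimensional space \cite{arjevani2023}. That approach does not apply directly here, because the biased estimations reveal a low-dimensional subspace containing the gradient. We start instead from Bourgain's embedding of binary trees in Hilbert space \cite{bourgain1986}. Exponential branching also underlies the lower bound for noisy optimization in the hyperbolic plane \cite{hamilton2021}, and nearly orthogonal random features are a known tool for lower bounds in reinforcement learning \cite{du2020}.

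\section{Preliminaries}

\subsection{Policy Gradient Estimations}

Let $J(\theta)$ be the expected return of a deterministic policy $\pi_\theta$, with discounted state visitation measure $\rho^\theta$ and Q-function $Q^\theta$. Under the usual regularity conditions \cite{silver2014},
\begin{equation}
\nabla J(\theta)=\int \nabla_\theta\pi_\theta(s)\,\nabla_aQ^\theta(s,a)|_{a=\pi_\theta(s)}\ \rho^\theta(ds).
\label{eq-dpg}
\end{equation}
Substituting a replay buffer for $\rho^\theta$ and a critic for $Q^\theta$ gives one biased estimation for each buffer--critic pair. The right side of (\ref{eq-dpg}) is bilinear in $(\rho^\theta,Q^\theta)$. Suppose that $\rho^\theta$ is an affine combination of the buffers and $Q^\theta$ is an affine combination of the critics. Then $\nabla J(\theta)$ is an affine combination of the biased estimations, with weights that depend on $\theta$. The following model keeps only this structure.

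\subsection{The Merging Problem}

Norms are Euclidean for vectors and spectral for matrices, and $\|u\|_A^2=u^TAu$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $\sigma\ge\eps>0$ and $L\Delta\ge16\eps^2$. An \emph{instance}, in any dimension $d$, satisfies three conditions.

\begin{itemize}
\item[(A1)] The objective $J:\R^d\to\R$ has an $L$-Lipschitz gradient, and $\sup J-J(0)\le\Delta$.
\item[(A2)] A \emph{fresh call} at $\theta$ returns $\nabla J(\theta)+\zeta$. The noise is newly drawn and, given the past, satisfies $\E\zeta=0$ and $\E\|\zeta\|^2\le\sigma^2$.
\item[(A3)] A \emph{replay call} at $\theta$ returns $g_0(\theta),\dots,g_k(\theta)\in\R^d$. The matrix $G(\theta)$ with columns $g_i(\theta)-g_0(\theta)$, $1\le i\le k$, has norm at most $1$. There is an unknown $\lambda$-Lipschitz map $w:\R^d\to\R^k$ with $\|w(0)\|\le R$ and
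\begin{equation}
\|\nabla J(\theta)-g_0(\theta)-G(\theta)w(\theta)\|\le\eps/8\quad\text{for all }\theta.
\label{eq-span}
\end{equation}
\end{itemize}
The bound on $G$ is a normalization: if $\|G\|\le\Gamma$, use $G/\Gamma$ and $\Gamma w$. An algorithm knows the parameters of the problem and learns about the instance only through calls, which it may place anywhere. It \emph{succeeds} if its output satisfies $\E\|\nabla J(\hat\theta)\|\le\eps$.

\section{Merge Gradient Estimations with Optimal Sample Complexity}

We first describe how the weights are estimated and how they are used for training. We then state the upper and lower bounds.

\subsection{Estimate the Merging Weights}

The learner keeps an estimate $\hat w\in\R^k$ and a positive definite $k\times k$ matrix $A$ that measures its confidence in $\hat w$. A \emph{correction} at $\theta$ makes one fresh call, receives $\hat g$, and performs in order
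\begin{equation}
A\leftarrow A+G^TG,\qquad \hat w\leftarrow\hat w+A^{-1}G^T(\hat g-g_0-G\hat w),
\label{eq-corr}
\end{equation}
with $g_0$ and $G$ evaluated at $\theta$. Each change of $\theta$ is followed by a \emph{forgetting step} with a parameter $q>0$:
\begin{equation}
A\leftarrow(A^{-1}+qI)^{-1}.
\label{eq-forget}
\end{equation}

\subsection{Merge the Gradient Estimations}

Iteration $t$ begins with a replay call at $\theta_t$. If $\|GA^{-1}G^T\|>1$, the weights are too uncertain for the current estimations, and the learner makes a \emph{forced} correction. It then sets
\begin{equation}
m_t=g_0(\theta_t)+G(\theta_t)\hat w,\qquad \theta_{t+1}=\theta_t+\eta\,m_t/\|m_t\|,
\label{eq-step}
\end{equation}
with $0/0=0$. Before moving, it makes a \emph{random} correction at $\theta_t$ with probability $p$. Initially $\theta_1=0$, $\hat w=0$ and $A=\alpha I$. For a sample budget $N$, the number of iterations $T$ and the other parameters are
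\begin{equation}
T=\Big\lceil\max\Big\{N,\frac{8L\Delta}{\eps^2}\Big\}\Big\rceil,\quad p=\frac NT,\quad \eta=\frac{4\Delta}{\eps T},\quad \alpha=\frac{\sigma^2}{\sigma^2+R^2},\quad q=\frac{N\eps^4}{27\cdot256^2\,\sigma^4kT}.
\label{eq-par}
\end{equation}
Once $N$ is given, these do not involve $\lambda$. Each iteration takes $O(dk^2+k^3)$ arithmetic operations. Algorithm \ref{alg} in Appendix A summarizes the method.

\subsection{Theoretical Analysis}

Our answer to Q1 is proved in Appendix B.

\begin{theorem}
\label{th-up}
There is an absolute constant $C$ such that filtered merging succeeds on every instance whenever
\begin{equation}
N\ge C\,\frac{\sigma^2}{\eps^2}\left(k\log\frac{2(\sigma^2+R^2)}{\eps^2}+\frac{\sqrt k\,\lambda\Delta}{\eps^2}\right).
\label{eq-N}
\end{equation}
It makes at most $2N$ fresh calls in expectation, and never more than $3T$ calls in total.
\end{theorem}

Stochastic gradient ascent ignores the replay calls and succeeds with $O(L\Delta\sigma^2/\eps^4)$ fresh calls \cite{ghadimi2013}. The better of the two methods therefore uses $\tilde O(\sigma^2\cK/\eps^2)$ fresh calls and $O(L\Delta\sigma^2/\eps^4)$ calls in total, where
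$$
\cK=\min\left\{k+\frac{\sqrt k\,\lambda\Delta}{\eps^2},\ \frac{L\Delta}{\eps^2}\right\}.
$$
Our answer to Q2 is that no method does substantially better. It is proved in Appendices C and D.

\begin{theorem}
\label{th-low}
There are absolute constants $k_0$ and $c>0$ with the following property. Let $k\ge k_0$, $R\ge\eps\sqrt k$, $\lambda\ge0$ and $M\ge1$, and put $\Lambda=\log(M+L\Delta/\eps^2)$. Suppose that a randomized algorithm makes at most $M$ calls in total and succeeds on every instance. Then, on some instance, its expected number of fresh calls is at least
$$
\frac{c}{\Lambda^9}\cdot\frac{\sigma^2}{\eps^2}\,\cK .
$$
This remains true for instances in which the noise is Gaussian, every $g_i$ is a gradient field, and the left side of (\ref{eq-span}) is zero.
\end{theorem}

The budget $M$ enters only through its logarithm. Hence the two bounds match up to logarithmic factors for algorithms whose total number of calls is polynomial in $\sigma/\eps$ and $L\Delta/\eps^2$. These include interpolation and two-step merging with any adaptive choice of weights and learning rates.

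A counting argument gives some intuition for the factor $\sqrt k$. A weight vector that holds $k$ unknown signs of size $\eps$ has norm $\eps\sqrt k$. It can be renewed each time $\theta$ travels a distance of order $\eps\sqrt k/\lambda$. Over a journey of length $\Delta/\eps$, this produces $\sqrt k\lambda\Delta/\eps^2$ unknown signs, and each takes $\sigma^2/\eps^2$ samples to learn. The difficulty is to build an objective on which the signs can neither be skipped, nor be learned in parallel, nor be read off the biased estimations.

We make two further remarks. First, the hard instances satisfy $\|\nabla J-g_0\|\le C\eps\Lambda$ everywhere. On the other hand, if $\|\nabla J-g_0\|\le\eps/4$, then following $g_0$ succeeds with no fresh calls, by (\ref{eq-asc}) below. A uniform bound on the bias, such as those in \cite{chen2019}, therefore cannot by itself guarantee more than a polylogarithmic saving once it exceeds $\eps$ by a logarithmic factor.

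Second, suppose that $G$ is the identity, so that $w$ is the bias of $g_0$ with its sign reversed. Then $A$ stays a multiple of $I$, Lemma \ref{lem-lev} applies to that scalar, and Theorem \ref{th-up} holds with $k$ replaced by $1$ in (\ref{eq-par}) and (\ref{eq-N}). This recovers the rate of \cite{chayti2024} for a noiseless auxiliary gradient, up to a logarithm. The constant bias in the quadratic model of \cite{chen2019} corresponds to $\lambda=0$.

\section{Conclusion}

We determined the sample complexity of merging gradient estimations with unknown drifting weights, up to logarithmic factors. It is governed by the number of weights and by their drift, and whenever merging helps, a Kalman filter on the weights attains it.

The results concern stationary points in an oracle model. The lower bound does not cover methods that also use observed returns or importance ratios, or that evaluate one random sample at several policies. Its hard instances have exponentially large dimension. We have not settled the case $k<k_0$ or the exact logarithmic factors. How well (\ref{eq-span}) holds for the buffers and critics of deep reinforcement learning is an empirical question that we have not tested.

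\section*{Appendix A}

Algorithm \ref{alg} lists the steps of filtered merging.

\begin{algorithm}[!ht]
\begin{algorithmic}
\STATE {\bf Input}: the parameters in (\ref{eq-par}). Set $\theta_1=0$, $\hat w=0$ and $A=\alpha I$.
\FOR{$t=1,\dots,T$}
\STATE Make a replay call at $\theta_t$ to obtain $g_0$ and $G$.
\STATE If $\|GA^{-1}G^T\|>1$, apply the correction (\ref{eq-corr}) at $\theta_t$.
\STATE Compute $m_t$ and $\theta_{t+1}$ by (\ref{eq-step}).
\STATE Independently with probability $p$, apply the correction (\ref{eq-corr}) at $\theta_t$.
\STATE Apply the forgetting step (\ref{eq-forget}).
\ENDFOR
\STATE {\bf Output}: $\hat\theta$ chosen uniformly from $\theta_1,\dots,\theta_T$.
\end{algorithmic}
\caption{Filtered merging.}
\label{alg}
\end{algorithm}

\section*{Appendix B}

We prove Theorem \ref{th-up} with the help of two lemmas. For a correction applied to the matrix $A$, write $B=A+G^TG$ and $H=GB^{-1}G^T$, and call $h=\|H\|$ its \emph{leverage}. With $X=GA^{-1}G^T$ we have $H=X(I+X)^{-1}$. Hence $h<1$, and $h>1/2$ exactly when $\|X\|>1$. A correction replaces $X$ by $H$. It follows that forced corrections have $h>1/2$ and random corrections have $h\le1/2$.

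\begin{lemma}
\label{lem-one}
Let a correction at $\theta$ change $\hat w$ to $\hat w'$, and let $z=g_0+G\hat w-\nabla J(\theta)$. Given the past,
$$
\E\|\hat w'-w(\theta)\|_B^2\le\|\hat w-w(\theta)\|_A^2-(1-h)\|z\|^2+\eps^2/64+\sigma^2h .
$$
Moreover, $\|u-\delta\|^2_{(A^{-1}+qI)^{-1}}\le\|u\|_A^2+\|\delta\|^2/q$ for all $u,\delta\in\R^k$.
\end{lemma}

\noindent{\bf Proof}: Let $u=\hat w-w(\theta)$. Then $\hat w'-w(\theta)=u+B^{-1}G^T(\zeta-z)$, so
\begin{align*}
\E\|\hat w'-w(\theta)\|_B^2&=\|u\|_A^2+\|Gu\|^2-2\langle Gu,z\rangle+z^THz+\E\,\zeta^TH\zeta\\
&\le\|u\|_A^2+\|Gu-z\|^2-(1-h)\|z\|^2+\sigma^2h .
\end{align*}
The vector $Gu-z$ is the residual in (\ref{eq-span}), which gives the first claim. For every $x$, Cauchy--Schwarz gives
$$
\langle x,u-\delta\rangle^2\le x^T(A^{-1}+qI)x\cdot\big(\|u\|_A^2+\|\delta\|^2/q\big).
$$
Taking $x=(A^{-1}+qI)^{-1}(u-\delta)$ gives the second claim. \QEDB

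\begin{lemma}
\label{lem-lev}
Starting from $\alpha I$, apply $N'$ corrections and $T$ forgetting steps in any order. The sum $S$ of the leverages satisfies
$$
S\le\bar S(N'):=k\log\Big(1+\frac{N'}{k\alpha}\Big)+\sqrt{kTq\,(N'+k\alpha)} .
$$
\end{lemma}

\noindent{\bf Proof}: For each correction, let $x$ be a unit top eigenvector of $H$ and put $a=G^Tx$. Then $\|a\|\le1$ and $aa^T\preceq G^TG$. Let $A'$ start at $\alpha I$ and undergo the same forgetting steps, but receive $aa^T$ in place of $G^TG$. Both operations preserve the matrix order, so $A'\preceq A$ throughout. Therefore
$$
h=a^TB^{-1}a\le a^T(A'+aa^T)^{-1}a=1-\frac{\det A'}{\det(A'+aa^T)}\le\log\frac{\det(A'+aa^T)}{\det A'} .
$$
So $S$ is at most the net increase of $\log\det A'$ plus its total decrease in the forgetting steps. The trace of $A'$ never exceeds $N'+k\alpha$, so the net increase is at most the first term of $\bar S(N')$.

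A forgetting step maps each eigenvalue $\beta$ to $\beta/(1+q\beta)$. This lowers the log-determinant by $\log(1+q\beta)$ and the trace by $q\beta^2/(1+q\beta)$. The total loss of trace is at most $N'+k\alpha$. Sum over the $kT$ eigenvalues involved, and use $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$:
$$
\sum\log(1+q\beta)\le\sqrt{kT}\Big(\sum\frac{q^2\beta^2}{1+q\beta}\Big)^{1/2}\le\sqrt{kTq\,(N'+k\alpha)} .
$$
This is the second term of $\bar S(N')$. \QEDB

\medskip
\noindent{\bf Proof of Theorem \ref{th-up}}: Since $k\alpha\le N$, the choice of $q$ makes the second term of $\bar S(2N)$ at most $N\eps^2/(768\sigma^2)$. Note that $\sigma^2/(\alpha\eps^2)=(\sigma^2+R^2)/\eps^2$. For $C$ large enough, the two terms of (\ref{eq-N}) respectively give
\begin{equation}
\sigma^2+3\sigma^2\bar S(2N)\le\frac{3N\eps^2}{256},\qquad \frac{T\lambda^2\eta^2}{q}=\frac{16\lambda^2\Delta^2}{\eps^2Tq}\le\frac{N\eps^2}{256}.
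\label{eq-budget}
\end{equation}

Let $N'\le2T$ be the number of corrections. The expected number of random corrections is $N$, and there are at most $2S$ forced ones. As $\bar S$ is concave, $\E N'\le N+2\bar S(\E N')$. By (\ref{eq-budget}), $\bar S(2N)\le N/4$. If $\E N'>2N$, concavity and $\bar S(0)\ge0$ would give $\bar S(\E N')\le\E N'/8$ and hence $\E N'\le4N/3$, a contradiction. Thus $\E N'\le2N$ and $\E S\le\bar S(2N)$.

Now follow the potential $\|\hat w-w(\theta)\|_A^2$, which starts at a value at most $\alpha R^2\le\sigma^2$. Put $z_t=m_t-\nabla J(\theta_t)$. Lemma \ref{lem-one} bounds the conditional expected increase of the potential by
\begin{itemize}
\item $3\sigma^2h$ in a forced correction, since $\eps^2/64\le2\sigma^2h$;
\item $\eps^2/64+\sigma^2h-\|z_t\|^2/2$ in a random correction;
\item $\lambda^2\eta^2/q$ in a move together with its forgetting step.
\end{itemize}
The coin of iteration $t$ is independent of $z_t$. Summing and using (\ref{eq-budget}),
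$$
\frac p2\sum_{t=1}^T\E\|z_t\|^2\le\sigma^2+3\sigma^2\E S+\frac{T\lambda^2\eta^2}q+\frac{N\eps^2}{64}\le\frac{N\eps^2}{32}.
$$
Hence $T^{-1}\sum_t\E\|z_t\|\le\eps/4$.

Finally, $\langle\nabla J(\theta_t),m_t/\|m_t\|\rangle\ge\|\nabla J(\theta_t)\|-2\|z_t\|$. Smoothness and telescoping give
\begin{equation}
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac2T\sum_{t=1}^T\E\|z_t\|\le\frac\eps4+\frac\eps4+\frac\eps2 .
\label{eq-asc}
\end{equation}
The left side is $\E\|\nabla J(\hat\theta)\|$. \QEDB

\section*{Appendix C}

Here we build the landscape for the lower bound. A \emph{node} is a binary string $v$ of length $|v|\le n$. The root is $\varnothing$, and a \emph{leaf} has length $n$. We write $v\preceq b$ if $v$ is a prefix of $b$, and $b\wedge v$ for the longest common prefix.

\begin{lemma}
\label{lem-land}
There are absolute constants $c_0,C_0>0$ such that the following holds. For $n\ge2$ and $\nu\ge\max\{1,\sqrt{\log n}\}$, there exist a finite-dimensional Euclidean space, functions $\phi_v$ (one for each node) and $\tau$ on it, and sets $\cV(x)$ of non-root nodes, with these properties.
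\begin{itemize}
\item[(a)] Each $\nabla\phi_v$ has norm at most $C_0\nu$ and is $C_0\nu^2$-Lipschitz. The function $\tau$ is $C_0\nu$-Lipschitz.
\item[(b)] If $v\ne\varnothing$ and $v\notin\cV(x)$, then $\phi_v$ is constant on the ball of radius $c_0/\nu$ about $x$. Any two nodes of $\cV(x)$ are within distance $10$ in the tree, so $|\cV(x)|\le C_0$. Each of them satisfies $\big||v|-\tau(x)\big|\le3$. The set $\cV(0)$ is empty.
\item[(c)] $\sup\phi_\varnothing-\phi_\varnothing(0)\le C_0$, and $\sum_{v\ne\varnothing}|\phi_v(x)|\le C_0n$ for all $x$.
\item[(d)] The sets $\{x:\|\sum_{v\preceq\ell}\nabla\phi_v(x)\|\le2c_0/\nu\}$, one for each leaf $\ell$, are pairwise disjoint.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}: The proof has five steps.

\medskip\noindent\emph{Step 1: embedding the tree.}
Let $D=200$, and let $\chi(a)$ equal $0$ for $a\le0$, $a^2/2$ for $0\le a\le1$, and $a-1/2$ for $a\ge1$. Put $\psi(a)=\sqrt{\chi(a)^2-\chi(a-D)^2}$. Points are pairs $x=(t,y)$, where $t\in\R$ and $y$ has one coordinate, with basis vector $e_v$, for each non-root node. For a leaf $b$, let $b|j$ be its prefix of length $j$, and define the curve
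$$
Y_b(t)=\frac1{\sqrt2}\Big(\sum_{j=1}^{n-1}\psi\big(t-D(j-1)\big)e_{b|j}+\chi\big(t-D(n-1)\big)e_b\Big).
$$
Let $S_{bb'}=\|Y_b(t)-Y_{b'}(t)\|$. The squares telescope, so
\begin{equation}
S_{bb'}=\chi(t-D|b\wedge b'|)\quad\text{for } b\ne b'.
\label{eq-dist}
\end{equation}
Differentiating $S_{bb'}^2/2$ in $t$ gives, for all $b,b'$,
\begin{equation}
\langle Y_b-Y_{b'},\dot Y_b-\dot Y_{b'}\rangle\ge\max\{S_{bb'}-1/2,\,0\}.
\label{eq-expand}
\end{equation}
Among three distinct leaves, the three values $|b\wedge b'|$ are not all equal. So if three points $Y_b(t)$ are distinct, two of them are more than $\chi(D)>180$ apart. Hence \emph{a ball of radius $90$ contains at most two distinct points $Y_b(t)$}.

We have $\psi=\chi$ on $(-\infty,D]$ and $\psi(a)^2=D(2a-1-D)$ for $a\ge D+1$. In between, $\psi$ is bounded away from zero. Thus $\psi'$ is Lipschitz, and for $a\ge0$ we have $|\psi'(a)|\le C(1+a)^{-1/2}$ and, almost everywhere, $|\psi''(a)|\le C(1+a)^{-3/2}$. Summing squares shows that $\|\dot Y_b\|\le C\nu$ and that $\dot Y_b$ is $C$-Lipschitz.

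\medskip\noindent\emph{Step 2: a nonsmooth landscape.}
Let $d_b=\|y-Y_b(t)\|$ and $d_*=\min_bd_b$. For $d\ge0$ put $\rho(d)=3\chi(d-29)$, and define $U$ by $U(0)=0$ and $U'(d)=\min\{d,90\}$. For a node $v$ and a leaf $b$, set
$$
F_b^v(s)=s-4\chi(s-D|b\wedge v|),\qquad \Psi_b^v(x)=F_b^v\big(t-\rho(d_b)\big)-U(d_b),\qquad \Psi^v=\max_b\Psi_b^v .
$$
The slope of $F_b^v$ lies in $[-3,1]$. It equals $1$ along the path to $v$, and $-3$ shortly after $b$ leaves that path. Either $|b\wedge v|=|b'\wedge v|$, or both are at least $|b\wedge b'|$. Consequently
\begin{equation}
|F_b^v(s)-F_{b'}^v(s)|\le4\chi(s-D|b\wedge b'|).
\label{eq-F}
\end{equation}
Write the derivative of $F_b^v(t-\rho(d))-U(d)$ with respect to $d$ as $-\kappa d$. Then $\kappa=1$ for $d\le29$. Since $0\le\rho'\le3$, for all $d$ we have
\begin{equation}
\min\{1/2,\,45/d\}\le\kappa\le7/6 .
\label{eq-kappa}
\end{equation}

Call $b$ \emph{active} at $x$ if it attains the maximum in $\Psi^v(x)$. We claim that, whatever $v$ is,
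\begin{equation}
b\text{ active}\ \Longrightarrow\ d_b\le\max\{d_*,90\}.
\label{eq-active}
\end{equation}
Suppose that $d_b$ is larger, and let $b_*$ attain $d_*$. Then $S_{bb_*}\le2d_b$, so $t-D|b\wedge b_*|\le2d_b+1/2\le\rho(d_b)$. By (\ref{eq-F}), $F_b^v$ and $F_{b_*}^v$ agree at $t-\rho(d_b)$. As $\kappa>0$, we get $\Psi_b^v<\Psi_{b_*}^v$, which proves (\ref{eq-active}).

Thus either all active leaves have the same distance $d_*>90$, or all have distance at most $90$. In the latter case, for active $b,b'$ with $d_b\ge d_{b'}$, (\ref{eq-F}) and (\ref{eq-kappa}) give
$$
0=\Psi_b^v-\Psi_{b'}^v\le4S_{bb'}-(d_b^2-d_{b'}^2)/4 .
$$
Since $S_{bb'}\le d_b+d_{b'}$, it follows that $d_b-d_{b'}\le16$. In every case, \emph{either all active distances are at least $12$, or all are at most $28$}.

\medskip\noindent\emph{Step 3: absence of spurious stationary points.}
Fix a leaf $\ell$ and take $v=\ell$. Let $g=(g_t,g_y)=\sum_b\pi_b\nabla\Psi_b^\ell(x)$ be a convex combination over the active leaves. We claim that
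\begin{equation}
\|g\|\ge c/\nu\qquad\text{unless}\qquad t>Dn\ \text{ and }\ d_\ell\le1/2 .
\label{eq-nostat}
\end{equation}
We may assume $\|g_y\|\le1/2$. Let $\kappa_b$ be the value of $\kappa$ for $b$ at $d_b$, and let $F_b'$ be the slope of $F_b^\ell$ at $t-\rho(d_b)$. Put $\bar\kappa=\sum_b\pi_b\kappa_b$. In this step, $\E$ averages over independent leaves $b,b'$ with law $\pi_b\kappa_b/\bar\kappa$. Differentiation gives
$$
g_y=-\bar\kappa\,(y-\E Y_b),\qquad g_t=\sum_b\pi_bF_b'+\bar\kappa\,\E\langle y-Y_b,\dot Y_b\rangle .
$$
The inner product of $g$ with the direction $(1,\E\dot Y_b)$ is therefore
$$
\gamma=\sum_b\pi_bF_b'-\frac{\bar\kappa}2\,\E\langle Y_b-Y_{b'},\dot Y_b-\dot Y_{b'}\rangle .
$$
This direction has norm at most $C\nu$, so it suffices to prove $|\gamma|\ge1$. By (\ref{eq-expand}), the subtracted term is nonnegative.

\emph{Case 1: all active distances are at least $12$.} Let $d$ be the smallest of them. They are either all equal or all at most $90$, so (\ref{eq-kappa}) gives $\bar\kappa d\ge6$. By Jensen's inequality,
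$$
\E S_{bb'}\ge\E\|Y_b-\E Y_{b'}\|\ge d-\|g_y\|/\bar\kappa .
$$
Hence (\ref{eq-expand}) gives $\gamma\le1-\frac12(6-\frac12-\frac7{12})<-1$.

\emph{Case 2: all active $b$ have $d_b\le28$ and $t-D|b\wedge\ell|\ge1$.} Then $\rho(d_b)=0$ and $F_b'=-3$, so $\gamma\le-3$.

\emph{Case 3: all active $b$ have $d_b\le28$, and one of them has $t-D|b\wedge\ell|<1$.} That leaf has $S_{b\ell}\le1/2$, so $d_\ell\le29$. Thus $\rho=0$ and $\kappa=1$ for $\ell$ and for all active leaves. By Step 1, the active points $Y_b$ include at most one point $Y'$ different from $Y_\ell$.

Suppose first that there is no such point. Then $d_\ell=\|g_y\|\le1/2$, so we may assume $t\le Dn$. By (\ref{eq-dist}), every active $b$ has $t\le D|b\wedge\ell|$. So $F_b'=1$ and $\gamma=1$.

Suppose now that $Y'$ exists. Let $\pi'$ be its total weight and $S=\|Y'-Y_\ell\|\in(0,57]$. By (\ref{eq-dist}), $t\le Dn$. Hence $\Psi^\ell_\ell=t-d_\ell^2/2$, while an active leaf at $Y'$ has the value $t-4S-\|y-Y'\|^2/2$. The second value is at least the first, and $y=\E Y_b-g_y$. Therefore
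$$
4S\le\Big\langle Y'-Y_\ell,\ y-\frac{Y'+Y_\ell}2\Big\rangle\le\Big(\pi'-\frac12\Big)S^2+\frac S2 .
$$
This forces $\pi'>1/2$ and $S\ge7$. So the active leaves at $Y'$ have $F_b'=-3$, and $\gamma\le1-4\pi'<-1$. This establishes (\ref{eq-nostat}).

\medskip\noindent\emph{Step 4: smoothing.}
As a function of $(t,y-Y_b(t))$, each $\Psi_b^v$ has a bounded Lipschitz gradient, with absolute constants. By Step 1, $\nabla\Psi_b^v$ has norm at most $C_1\nu$ and is $C_1\nu^2$-Lipschitz, for an absolute constant $C_1$. For $r\le1/(2C_1\nu^2)$, define the Moreau envelope
$$
J_v(x)=\min_{x'}\Big\{\Psi^v(x')+\frac{\|x-x'\|^2}{2r}\Big\}.
$$
We use its standard properties for weakly convex functions (see, e.g., \cite{davis2019}). The minimizer $\hat x$ is unique and is a $2$-Lipschitz function of $x$. The envelope is differentiable, and $\nabla J_v(x)=(x-\hat x)/r$ is a convex combination of the active gradients at $\hat x$. In particular, $\|x-\hat x\|\le r_0:=C_1\nu r$.

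Choose $r=c/\nu^2$ so small that $t$ and every $d_b$ change by at most $1$ over a distance $2r_0$. With $v^-$ denoting the parent of $v$, define
$$
\phi_\varnothing=J_\varnothing,\qquad\phi_v=J_v-J_{v^-},\qquad\tau=\big(t-\rho(d_*)\big)/D .
$$
Property (a) follows at once.

For (d), note that $\sum_{v\preceq\ell}\phi_v=J_\ell$. Take $c_0\le\nu r_0$ with $2c_0$ smaller than the constant in (\ref{eq-nostat}). If $\|\nabla J_\ell(x)\|\le2c_0/\nu$, then (\ref{eq-nostat}) applied at $\hat x$ shows that $x$ has $t>Dn-1$ and $d_\ell\le3/2$. For such $t$, the points of distinct leaves are at least $\chi(D-1)>3$ apart. Hence $x$ determines $\ell$.

\medskip\noindent\emph{Step 5: locality.}
Fix $x_0=(t_0,y_0)$. Let $b_0$ attain $d_0=d_*(x_0)$, and put $\tau_0=\tau(x_0)$. Call a pair $(x,b)$ \emph{relevant} if $\|x-x_0\|\le2r_0$ and $d_b(x)\le\max\{d_*(x),90\}$. By (\ref{eq-active}), only relevant pairs matter for any $\Psi^v$ on this ball.

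For a relevant pair, $|d_b(x)-d_0|\le91$ and $d_b(x_0)\le d_0+92$. The first bound shows that $s=t-\rho(d_b(x))$ satisfies $|s-D\tau_0|\le274$. If $b\ne b_0$, then the second bound, (\ref{eq-dist}) and $\rho(d)\ge2d-89$ give
$$
D|b\wedge b_0|\ge t_0-2d_0-93\ge D(\tau_0-1).
$$
The difference $\Psi_b^v-\Psi_b^{v^-}$ vanishes unless $v\preceq b$. When $v\preceq b$, it equals
$$
4\big[\chi(s-D(|v|-1))-\chi(s-D|v|)\big]\in[0,4D],
$$
which is $0$ for $s\le D(|v|-1)$ and $4D$ for $s\ge D|v|+1$. In particular, $0\le\phi_v\le4D$. On the ball of radius $2r_0$, we conclude the following about $\Psi^v-\Psi^{v^-}$.
\begin{itemize}
\item It is zero if $|v|\ge\tau_0+3$, or if $v$ is not a prefix of any relevant leaf.
\item If $|v|\le\tau_0-2$, it equals $4D$ when $v\preceq b_0$ and zero otherwise.
\end{itemize}
In these cases $\phi_v$ equals the same constant on the ball of radius $r_0$.

Let $\cV(x_0)$ consist of the remaining non-root nodes. Their depths lie in $(\tau_0-2,\tau_0+3)$, and they agree with $b_0$ on the first $\max\{0,\lfloor\tau_0\rfloor-1\}$ bits. So any two are within distance $10$. Also, $\phi_v(x_0)=0$ unless $v\in\cV(x_0)$ or $v\preceq b_0$, which gives the second part of (c).

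Finally, move the origin to the point $(-3D,0)$. There $\tau=-3$, so $\cV$ is empty, and $J_\varnothing\ge-3D-C_1^2\nu^2r/2\ge-C$. Everywhere, $J_\varnothing\le\sup_s(s-4\chi(s))=1/8$. This completes (b) and (c). \QEDB

\section*{Appendix D}

We now derive Theorem \ref{th-low} from Lemma \ref{lem-land}.

\medskip\noindent{\bf Proof}: Let $\bar N$ be the supremum, over the instances constructed below, of the expected number of fresh calls. By Markov's inequality, $\|\nabla J(\hat\theta)\|\le4\eps$ with probability at least $3/4$ on each instance. Put
$$
\nu=\sqrt\Lambda,\qquad n=\lfloor c_*\cK/\Lambda^7\rfloor,
$$
where the small absolute constant $c_*$ is chosen last. Then $\nu\ge1$, and $\log n\le\nu^2$ when $n\ge1$.

Suppose first that $n<8$. Consider the two instances on $\R$ with $J(\theta)=\pm5\eps\theta-L\theta^2/2$, $g_0=-L\theta$, $G=e_1^T$, $w=\pm5\eps e_1$ and noise $\mathcal N(0,\sigma^2)$. They are admissible if $k_0\ge25$. Their sets $\{|J'|\le4\eps\}$ are disjoint, so the two transcripts have total variation distance at least $1/2$. The chain rule and Pinsker's inequality give $50\bar N\eps^2/\sigma^2\ge1/2$, which suffices. From now on, $n\ge8$.

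\medskip\noindent\emph{Step 1: objective and fresh calls.}
Draw a leaf $\ell$ uniformly. For the non-root nodes we will choose coefficients with
\begin{equation}
\big|c_v-\mathbf 1\{v\preceq\ell\}\big|\le\min\big\{1,\ c_0/(C_0^2\nu^2)\big\}.
\label{eq-coef}
\end{equation}
Set $a=4\eps\nu/c_0$ and $s=\Delta/(5C_0an)$, write $x=\theta/s$, and define
$$
J(\theta)=as\Big(\phi_\varnothing(x)+\sum_{v\ne\varnothing}c_v\phi_v(x)\Big),\qquad g_0(\theta)=a\nabla\phi_\varnothing(x).
$$
By Lemma \ref{lem-land}(c), the initial gap is at most $\Delta$. By (a) and (b), $\nabla J$ is Lipschitz with constant $Ca\nu^2/s\le C\eps^2\Lambda^2n/\Delta$, which is at most $L$ for small $c_*$. By (a), (b) and (\ref{eq-coef}), $\nabla J(\theta)/a$ is within $c_0/\nu$ of $\sum_{v\preceq\ell}\nabla\phi_v(x)$. So by (d), \emph{any $\theta$ with $\|\nabla J(\theta)\|\le4\eps$ determines $\ell$}.

A fresh call draws new independent standard normal variables $\zeta_v$ and returns
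$$
a\Big(\nabla\phi_\varnothing(x)+\sum_{v\in\cV(x)}(c_v+\varsigma\zeta_v)\nabla\phi_v(x)\Big),\qquad \varsigma^2=\frac{\sigma^2}{C_0^3a^2\nu^2}\ge\frac{c\,\sigma^2}{\eps^2\Lambda^2}.
$$
This is unbiased and has variance at most $\sigma^2$.

It remains to find $G$ and $w$ with $\nabla J=g_0+Gw$ such that replay calls reveal little about $\ell$. We distinguish two ranges of $k$, using a large constant $C_2$ fixed in Step 3.

\medskip\noindent\emph{Step 2: replay calls for $k_0\le k<C_2\Lambda^6$.}
Take $c_v=\mathbf 1\{v\preceq\ell\}$. The tree has bounded degree, so its nodes can be colored with an absolute number $k_0$ of colors in such a way that distinct nodes within distance $10$ have different colors. Let column $i$ of $G(\theta)$ be $\Gamma^{-1}\sum\nabla\phi_v(x)$, summed over the non-root nodes of color $i$. Let the other columns be zero. With $\Gamma=C\nu$ we have $\|G\|\le1$, and $G$ does not depend on $\ell$.

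Let $E_i$ be the set on which $\nabla\phi_v\ne0$ for some non-root $v\preceq\ell$ of color $i$. Define
$$
w_i(\theta)=a\Gamma\max\{0,\ 1-(\nu/c_0)\operatorname{dist}(x,E_i)\},
$$
with $w_i=0$ if $E_i$ is empty. Suppose that $v$ has color $i$ and $\nabla\phi_v(x)\ne0$. Then $v$ is the only node of that color in $\cV(x)$. By (b), $w_i=a\Gamma$ if $v\preceq\ell$, and $w_i=0$ otherwise. Hence $\nabla J=g_0+Gw$. Also $w(0)=0$, because $\cV(0)$ is empty.

The Lipschitz constant of $w$ is at most $Ca\Gamma\nu/s\le C\eps^2\Lambda^2n/\Delta$. For small $c_*$ we have $c_*k/\Lambda^7\le4\le n/2$, so the definition of $n$ gives $n\le2c_*\sqrt{C_2}\,\lambda\Delta/(\eps^2\Lambda^4)$. Thus $w$ is $\lambda$-Lipschitz when $c_*$ is small.

\medskip\noindent\emph{Step 3: replay calls for $k\ge C_2\Lambda^6$.}
Let $\beta=C\sqrt\Lambda$ be large enough that $3C_0Me^{-\beta^2/2}\le1/8$. For a large constant $C_3$, put
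$$
\mu=C_3\Lambda^{3/2},\qquad k'=\lfloor k/2\rfloor,\qquad W=\lfloor k'/(4\mu^4)\rfloor .
$$
After $C_3$ is fixed, choose $C_2$ so that $W\ge12$. Then also $W\ge ck/\mu^4$.

Split the non-root nodes into blocks, where block $i$ consists of the depths $(i-1)W+1,\dots,iW$. Fix two orthogonal coordinate copies of $\R^{k'}$ in $\R^k$, one for odd blocks and one for even blocks. In the copy of block $i$, draw $\omega_i$ uniformly from $\{\pm1/\sqrt{k'}\}^{k'}$, and draw a standard Gaussian vector $Z_v$ for each node $v$ of the block. All these draws are independent.

Call a node $v$ of block $i$ \emph{bad} if $|\langle Z_v,\omega_i\rangle|>\beta$ or $\|Z_v\|>\sqrt{k'}+\beta$. Given $\omega_i$, this has probability at most $3e^{-\beta^2/2}$. Define
$$
\xi_v=Z_v\mathbf 1\{v\text{ is not bad}\}+\mu\,\mathbf 1\{v\preceq\ell\}\,\omega_i,\qquad c_v=\frac{\langle\xi_v,\omega_i\rangle}\mu,\qquad G(\theta)=\frac1\Gamma\sum_{v\ne\varnothing}\nabla\phi_v(x)\,\xi_v^T .
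$$
The error in (\ref{eq-coef}) is at most $\beta/\mu$, which is small enough when $C_3$ is large. Since $\|\xi_v\|\le3\sqrt{k'}$, the choice $\Gamma=3C_0^2\nu\sqrt k$ gives $\|G\|\le1$.

Define $\Omega:\R\to\R^k$ as follows. Its component in the copy of block $i$ equals $\omega_i$ on $[(i-1)W-2,\ iW+3]$. Each of the two components is linear between its consecutive intervals and constant beyond the outermost ones. An unused component is zero. The gaps have length $W-5\ge W/2$, so $\Omega$ is $(6/W)$-Lipschitz, and $\|\Omega\|\le\sqrt2$. Put
$$
w(\theta)=\frac{a\Gamma}{\mu}\,\Omega(\tau(x)).
$$
For $v\in\cV(x)$, property (b) gives $\langle\xi_v,\Omega(\tau(x))\rangle=\mu c_v$. Hence $\nabla J=g_0+Gw$. For large $C_3$, we also have $\|w\|\le C\eps\Lambda\sqrt k/\mu\le\eps\sqrt k\le R$.

If $n\le W$, there is one block and $w$ is constant. If $n>W$, then $c_*k/\Lambda^7\le W/2\le n/2$ for small $c_*$, and so $n\le2c_*\sqrt k\lambda\Delta/(\eps^2\Lambda^7)$. The Lipschitz constant of $w$ is then at most
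$$
\frac{Ca\Gamma\nu}{\mu Ws}\le\frac{C\eps^2\Lambda^2\mu^3\,n}{\sqrt k\,\Delta}\le\lambda,
$$
again for small $c_*$. So every realization is an admissible instance. As in Step 2, all $g_i$ are gradient fields.

\medskip\noindent\emph{Step 4: the replay calls of Step 3 reveal little.}
Let $\tilde\xi_v=Z_v+\mu\mathbf 1\{v\preceq\ell\}\omega_i$, and let $\Xi$ be the collection of all $\tilde\xi_v$. In the \emph{modified run}, replay calls are answered with $\tilde\xi_v$ in place of $\xi_v$, and fresh calls are unchanged.

Say that a call at $\theta$ touches the nodes of $\cV(x)$. Its answer depends on $Z_v$ only for these nodes. Condition on $\ell$, the $\omega_i$, the algorithm's random seed, the past answers and the $Z_v$ already touched. The untouched $Z_v$ are then still independent standard Gaussian vectors. At most $C_0M$ nodes are touched. By the choice of $\beta$, with probability at least $7/8$ none of them is bad, and then the two runs coincide.

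Next we bound the mutual information $I(\ell;\Xi)$. Let $P_0$ be the joint law of the $Z_v$, so that $I(\ell;\Xi)\le\E\,\mathrm{KL}(P_{\Xi|\ell}\,\|\,P_0)$. Given $\ell$, the blocks are independent. Suppose that block $i$ contains $W_i\le W$ prefixes of $\ell$. Its likelihood ratio with respect to $P_0$ is $\E_\omega\prod_v\exp(\mu\langle\tilde\xi_v,\omega\rangle-\mu^2/2)$, with the product over those prefixes. The second moment of this ratio under $P_0$ equals
$$
\E_{\omega,\omega'}\exp\big(W_i\mu^2\langle\omega,\omega'\rangle\big)=\cosh(W_i\mu^2/k')^{k'}\le\exp\Big(\frac{W_i^2\mu^4}{2k'}\Big).
$$
The divergence is at most the logarithm of the second moment. Summing over blocks,
\begin{equation}
I(\ell;\Xi)\le\frac{nW\mu^4}{2k'}\le\frac n8 .
\label{eq-info}
\end{equation}
In the setting of Step 2, let $\Xi$ be constant and let the modified run be the true run. Then (\ref{eq-info}) holds there too.

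\medskip\noindent\emph{Step 5: counting information.}
Stop the modified run if it attempts more than $8\bar N$ fresh calls or more than $M$ calls. The true run does so with probability at most $1/8$. By Steps 1 and 4, the stopped run identifies $\ell$ with probability at least $3/4-1/8-1/8=1/2$.

Its output is a function of the random seed, of $\Xi$, and of the numbers $c_v+\varsigma\zeta_v$ generated in its fresh calls. By Fano's inequality, these carry information at least $(n/2-1)\log2\ge n/4$ about $\ell$.

Given the seed, $\Xi$ and the earlier numbers, the location of the next fresh call is determined. Comparing its numbers with $\mathcal N(0,\varsigma^2I)$ shows that they add information at most $\E\sum_{v\in\cV(x)}c_v^2/(2\varsigma^2)\le2C_0/\varsigma^2$. The chain rule and (\ref{eq-info}) now give
$$
\frac n4\le\frac n8+\frac{16C_0\bar N}{\varsigma^2}.
$$
Therefore $\bar N\ge c\,n\varsigma^2\ge c\,\sigma^2\cK/(\eps^2\Lambda^9)$, as required. \QEDB

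\end{document}
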